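# The Debiased Inner-Product Gromov–Wasserstein Schrödinger Bridge Separates Measures at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting the two self-costs from entropic optimal transport gives the Sinkhorn divergence, which distinguishes any two distributions. The same correction is known to fail for static entropic Gromov–Wasserstein costs: when the noise is large, it can vanish on non-isometric measures. We ask whether it succeeds for the *dynamical* Schrödinger bridge in inner-product Gromov–Wasserstein (IGW) geometry, and prove that it does at every noise level. The debiased cost extends continuously to all measures with finite, nonsingular covariance, including discrete ones. It vanishes exactly when the measures differ by an orthogonal map, and it locally dominates a squared maximum mean discrepancy modulo such maps. For finite-entropy measures it tends to the squared intrinsic IGW metric as the noise vanishes, and for bounded data it can be estimated at the parametric rate. The proof rests on an exact static formula for the bridge cost with non-Gaussian endpoints.

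**Keywords:** Gromov–Wasserstein, Schrödinger Bridges, Sinkhorn Divergence

## 1. Introduction

A transport cost can serve as a loss function only if it is smallest at the target. Entropic regularization destroys this property. In Wasserstein geometry it is restored by subtracting half of each self-cost (Feydy et al., 2019). In Gromov–Wasserstein (GW) geometry (Mémoli, 2011), this repair is incomplete. Houry et al. (2026) prove that the debiased static cost is nonnegative, but also that it can fail to separate measures at large noise. For the inner-product cost the failure is severe: at every noise level there is a ball in which no two centered measures are distinguished (Appendix D).

Shrivastava et al. (2026) recently proposed a different regularization, the IGW Schrödinger bridge (IGW-SB). It adds an intrinsic Fisher information to the IGW kinetic action of Zhang et al. (2025). They solve the problem for centered Gaussians and find that it is not equivalent to static entropic IGW. Their Gaussian cost has a strictly negative mixed derivative in the endpoint eigenvalues, however large the noise, so no eigenvalue becomes invisible. This suggests our question: *does the debiased IGW-SB cost distinguish arbitrary measures, up to rotations and reflections?*

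We answer it affirmatively for all measures with nonsingular covariance. The usual argument through a positive definite Gibbs kernel is unavailable, because the noise of an IGW bridge depends on the unknown solution. Our contributions are as follows.

1. We prove that the debiased cost is positive definite modulo $O(d)$ at every noise level, with a quadratic lower bound. It characterizes Wasserstein convergence modulo $O(d)$, with no assumption of bounded support.
2. We give a static formula for IGW-SB between arbitrary finite-entropy endpoints. The formula extends the debiased cost to discrete measures.
3. We identify the zero-noise limit and prove an $n^{-1/2}$ rate for the plug-in estimator.

**Organization.** Section 2 discusses earlier work, Section 3 defines the debiased cost, Section 4 states the results, and Section 5 concludes. Appendices A–C contain the proofs. Appendix D treats the static cost and the Gaussian case.

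## 2. Related Work

**Sinkhorn divergences** Feydy et al. (2019) prove positive definiteness of debiased entropic transport, and Genevay et al. (2019) obtain its parametric sample complexity. Chizat et al. (2020) study debiasing through the Fisher-information formulation of the Schrödinger problem (Léonard, 2014; Chen et al., 2016).

**Entropic Gromov–Wasserstein** Le et al. (2022) solve static entropic IGW between Gaussians. Zhang et al. (2024) prove parametric rates for static entropic GW, and Rioux et al. (2024) use its debiased version. The closest result to ours is that of Houry et al. (2026). Their Theorem 4.2 gives nonnegativity for costs of negative type. Their Proposition 4.3 gives definiteness for squared Euclidean costs and compact supports, provided the noise is small relative to the smallest covariance eigenvalue. For the dynamical IGW regularization we need neither small noise nor compact support, and the conclusion is quantitative.

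**Dynamics in IGW geometry** Zhang et al. (2025) introduce the IGW metric tensor. Karumanchi et al. (2026) represent the IGW gradient flow of relative entropy by a linear diffusion. Shrivastava et al. (2026, Proposition 13) express the IGW-SB value statically for centered Gaussians, by matching closed forms. Our moving frame adapts the splitting into shape and moments of Burger et al. (2023), developed for a different mobility. Obtaining an inequality by reflecting a path at its midpoint is a classical device; the work here lies in the case of near-equality.

## 3. Setup and Preliminaries

**Notation** The norm $\|\cdot\|$ is Euclidean or Frobenius, $\mathbb S^d_{++}$ is the positive definite cone, and $\mathbb B=\{C\in\mathbb R^{d\times d}:\|C\|_{\rm op}<1\}$. We write $\gamma=\mathcal N(0,I)$, $\mathcal H(\rho)=\int\log\rho\,d\rho$ and $\Sigma_\mu=\int xx^\top d\mu$. Measures need not be centered.

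Let $\mathcal P_\circ$ be the set of measures in $\mathcal P_2(\mathbb R^d)$ that are not carried by an affine hyperplane, with the $\mathcal W_2$ topology. Its finite-entropy elements form a dense subset $\mathcal P_{\mathcal H}$. The whitening of $\mu$ is $\bar\mu=(\Sigma_\mu^{-1/2})_\#\mu$, and $h(\mu)=\mathrm{KL}(\bar\mu\|\gamma)$. For a coupling $\pi\in\Pi(\mu,\nu)$, let $\bar\pi\in\Pi(\bar\mu,\bar\nu)$ be obtained by whitening both coordinates, and set
$$C_\pi=\int z_1z_0^\top\,d\bar\pi(z_0,z_1),\qquad \mathrm{MI}(\pi)=\mathrm{KL}(\pi\|\mu\otimes\nu).$$
With $\varphi_\mu$ the characteristic function, the Gaussian maximum mean discrepancy of bandwidth $a$ is given by $\mathrm{MMD}_a^2(\mu,\nu)=\int|\varphi_\mu-\varphi_\nu|^2\,d\mathcal N(0,a^{-2}I)$.

### 3.1. The IGW Schrödinger bridge

The IGW metric tensor and Fisher information are (Shrivastava et al., 2026, Appendix B.1)
$$g_\rho(v,v)=2\int\langle v,\Sigma_\rho v\rangle\,d\rho+2\operatorname{tr}(A^2),\qquad A=\int v(x)x^\top d\rho, \tag{1}$$
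$$\mathcal I_{\rm IGW}(\rho)=\frac12\int\langle\nabla\log\rho,\Sigma_\rho^{-1}\nabla\log\rho\rangle\,d\rho-\frac14\operatorname{tr}\Sigma_\rho^{-2}\ \ge 0. \tag{2}$$
We set $\mathcal I_{\rm IGW}=\infty$ when the usual Fisher information is infinite. A pair $(\rho_t,v_t)_{t\in[0,1]}$ is *admissible* if it is a weakly continuous solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $v\in L^2(d\rho_t\,dt)$ and $\Sigma_{\rho_t}\succ0$ for all $t$. The bridge cost is
$$\mathrm{SB}_\varepsilon(\mu,\nu)=\inf\mathcal A(\rho,v),\qquad \mathcal A(\rho,v)=\int_0^1\big[g_{\rho_t}(v_t,v_t)+\varepsilon^2\mathcal I_{\rm IGW}(\rho_t)\big]dt. \tag{3}$$
The infimum runs over admissible pairs that start at $\mu$ and end at $\nu$ or at a fixed reflection of $\nu$. Dropping the Fisher term gives $\mathrm{SB}_0$, the Benamou–Brenier expression of Zhang et al. (2025) for the squared intrinsic IGW metric, taken over admissible pairs.

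### 3.2. The debiased cost

**Definition 1 (IGW Schrödinger divergence)** *For $\varepsilon>0$ and $\mu,\nu\in\mathcal P_{\mathcal H}$, let*
$$\mathrm{SD}_\varepsilon(\mu,\nu)=\mathrm{SB}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{SB}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{SB}_\varepsilon(\nu,\nu). \tag{4}$$

All three terms are finite by Theorem 5 below. Since rotations cost nothing, $\mathrm{SD}_\varepsilon$ is $O(d)$-invariant in each argument.

## 4. Separation at Every Noise Level

**Theorem 2 (Quantitative separation)** *For every $\varepsilon>0$, $\mathrm{SD}_\varepsilon$ has a unique continuous extension to $\mathcal P_\circ\times\mathcal P_\circ$. For every compact $\mathcal M\subset\mathcal P_\circ$ there are $a,\kappa>0$ such that, for all $\mu\in\mathcal M$ and all $\nu\in\mathcal P_\circ$,*
$$\mathrm{SD}_\varepsilon(\mu,\nu)\ \ge\ \kappa\,\min\Big\{1,\ \min_{O\in O(d)}\Big[\|\Sigma_\mu-O\Sigma_\nu O^\top\|^2+\mathrm{MMD}_a^2(\mu,O_\#\nu)\Big]\Big\}. \tag{5}$$
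*In particular, on $\mathcal P_\circ$:*

*(i) $\mathrm{SD}_\varepsilon(\mu,\nu)\ge0$, with equality if and only if $\mu=O_\#\nu$ for some $O\in O(d)$;*

*(ii) $\mathrm{SD}_\varepsilon(\mu,\nu_n)\to0$ if and only if $\min_{O}\mathcal W_2(\mu,O_\#\nu_n)\to0$.*

**Remark 3** *The quadratic order in (5) is sharp. For $\mu=\gamma$ and $\nu=\mathcal N(0,(1+s)I)$, both sides are of order $s^2$ as $s\to0$ (Appendix D).*

**Proof Outline** Theorem 5 reduces a bridge to a coupling and a finite-dimensional curve. We fold an optimal bridge from $\mu$ to $\nu$ at time $1/2$, which gives a bridge from $\mu$ to itself. If $\mathrm{SD}_\varepsilon(\mu,\nu)$ is small, the folded bridge is nearly optimal. The two finite-dimensional curves agree until time $1/2$, and Lemmas 6 and 7 show that they remain close afterwards. The common first half of the two bridges is then a noisy linear observation of either endpoint, through nearly the same Gaussian channel. Deconvolution gives (5).

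**Definition 4 (Correlation curve)** *A correlation curve is an $H^1$ curve $q=(S_t,C_t)_{t\in[0,1]}$ with $S_t\in\mathbb S^d_{++}$, $C_0=I$, and $C_t\in\mathbb B$ for $t>0$. Its data are $(S_0,S_1,C_1)$. With $D_t=\frac\varepsilon2S_t^{-2}$ and $\Delta_t=I-C_t^\top C_t$, put*
$$\mathcal K(S)=\int_0^1\Big[\|\dot S\|^2+\frac{\varepsilon^2}4\operatorname{tr}S^{-2}\Big]dt,\qquad \mathcal J(q)=\mathcal K(S)+\varepsilon\int_0^1\big\|D^{-1/2}(\dot C+DC)\Delta^{-1/2}\big\|^2dt. \tag{6}$$
*Let $\Phi(S_0,S_1,C)$ be the infimum of $\mathcal J$ over curves with these data, and let*
$$\Psi(S_0,S_1,C)=\inf_{O\in O(d)}\Phi(S_0,OS_1O^\top,OC)+2\varepsilon\log\det(I-C^\top C). \tag{7}$$

For $\mu,\nu\in\mathcal P_\circ$, define the static problem
$$\mathsf T(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu),\ C_\pi\in\mathbb B}\mathcal F(\pi),\qquad \mathcal F(\pi)=\Psi(\Sigma_\mu,\Sigma_\nu,C_\pi)+4\varepsilon\,\mathrm{MI}(\pi). \tag{8}$$

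**Theorem 5 (Static formula)** *For all $\mu,\nu\in\mathcal P_{\mathcal H}$,*
$$\mathrm{SB}_\varepsilon(\mu,\nu)=\mathsf T(\mu,\nu)+2\varepsilon h(\mu)+2\varepsilon h(\nu)<\infty. \tag{9}$$

**Proof** See Appendix B.1. ■

The entropy terms cancel in (4). The next lemma therefore provides the continuous extension.

**Lemma 6 (Optimal couplings are nondegenerate)** *The infimum in (8) is attained, and $\mathsf T$ is continuous on $\mathcal P_\circ^2$. For every compact $\mathcal M\subset\mathcal P_\circ$ there is $\delta_0>0$ such that, for $\mu,\nu\in\mathcal M$, every $\delta_0$-optimal coupling satisfies $\|C_\pi\|_{\rm op}\le1-\delta_0$.*

**Proof** See Appendix B.2. ■

**Lemma 7 (Near-minimizers do not branch)** *For every compact $\mathcal Z\subset(\mathbb S^d_{++})^2\times\mathbb B$ there is $c<\infty$ with the following property. Let $q'$ have data in $\mathcal Z$ and minimize $\mathcal J$ for those data up to an error $\delta\le1/c$. Let $q$ minimize $\mathcal J$ for its own data, which are arbitrary. If $q=q'$ on $[0,\frac12]$, then $\|q-q'\|_{H^1}\le c\sqrt\delta$.*

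**Proof** See Appendix B.3. ■

Appendix B.4 deduces Theorem 2 from these three results. Two further properties show that $\mathrm{SD}_\varepsilon$ regularizes the IGW metric and can be estimated from samples.

**Proposition 8 (Zero-noise limit)** *For $\mu,\nu\in\mathcal P_{\mathcal H}$, $\mathrm{SD}_\varepsilon(\mu,\nu)\to\mathrm{SB}_0(\mu,\nu)$ as $\varepsilon\to0$.*

**Proposition 9 (Parametric rate)** *Let $\mu,\nu$ be supported in the ball of radius $r$ about the origin and have covariance at least $\lambda I\succ0$. Let $\hat\mu_n,\hat\nu_n$ be their empirical measures from $n$ independent samples. There is $c=c(d,\varepsilon,r,\lambda)$ such that, for $p\in(0,1)$ and $n\ge c\log(2/p)$, with probability at least $1-p$ both empirical measures lie in $\mathcal P_\circ$ and*
$$|\mathrm{SD}_\varepsilon(\hat\mu_n,\hat\nu_n)-\mathrm{SD}_\varepsilon(\mu,\nu)|\le c\sqrt{\log(2/p)/n}.$$

**Proof** See Appendices B.5 and B.6. ■

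## 5. Conclusion and Discussion

The static and dynamical regularizations of IGW retain different amounts of information. After debiasing, the static cost can vanish on a whole family of distinct shapes. The dynamical cost identifies every full-dimensional measure up to an orthogonal map.

Our constants come from compactness, so their dependence on $\varepsilon$ and $d$ is not explicit. We do not treat singular covariances, which would be needed to compare data of different dimensions. We also give no algorithm for (8).

## AI Disclosure

This manuscript, including its proofs, was written by an AI system.

## Appendix A. Preliminaries

Let $Z$ be the canonical process on $C([0,1];\mathbb R^d)$. A path law $P$ has time marginals $P_t$ and endpoint law $P_{01}$. We write $\gamma_C$ for the Gaussian coupling of $\gamma$ with itself that has $\mathbb E[Z_1Z_0^\top]=C$. For a Gaussian path law $G$ with nondegenerate $G_{01}$, let $G^\pi=\int G(\,\cdot\mid Z_0=z_0,Z_1=z_1)\,d\pi(z_0,z_1)$.

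Given $S\in H^1([0,1];\mathbb S^d_{++})$ and $D=\frac\varepsilon2S^{-2}$, consider
$$dZ_t=(u_t-D_tZ_t)\,dt+\sqrt{2D_t}\,dW_t. \tag{10}$$
Let $R^S$ be its law when $u=0$ and $Z_0\sim\gamma$. This is a Gauss–Markov law with all marginals equal to $\gamma$. For $s\le t$, its covariance $U(t,s)=\mathbb E[Z_tZ_s^\top]$ satisfies $\partial_tU=-D_tU$ and $\partial_sU=UD_s$. Since $D$ is symmetric, the time reversal of $R^S$ is the law associated with $t\mapsto S_{1-t}$.

We use five standard facts.

**(A1) Girsanov's theorem** (Léonard, 2012; Liptser and Shiryaev, 2001, Chapter 7). We have $\mathrm{KL}(P\|R^S)<\infty$ if and only if $\mathrm{KL}(P_0\|\gamma)<\infty$ and $P$ solves (10) with a control $u\in L^2(dP\,dt)$ adapted to $Z$. In that case,
$$\mathrm{KL}(P\|R^S)=\mathrm{KL}(P_0\|\gamma)+\frac14\int_0^1\mathbb E\|D_t^{-1/2}u_t\|^2dt. \tag{11}$$

**(A2) Superposition** (Trevisan, 2016, Theorem 2.5). Consider a weakly continuous probability solution of a Fokker–Planck equation whose coefficients are integrable against that solution. It is the marginal flow of a solution of the corresponding martingale problem.

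**(A3) Finite Fisher information** (Bogachev et al., 2015, Section 7.4). Suppose $\partial_t\eta+\nabla\cdot(\eta b)=\nabla\cdot(D_t\nabla\eta)$ on a compact time interval, where $D_t\succ0$ is continuous, $b\in L^2(d\eta_t\,dt)$, and $\eta_0\in\mathcal P_{\mathcal H}$. Then $\nabla\log\eta\in L^2(d\eta_t\,dt)$.

**(A4) Chain rule** (Ambrosio et al., 2008, Sections 10.1 and 10.4). If $(\eta,w)$ solves the continuity equation in $\mathcal P_2$ with $w,\nabla\log\eta\in L^2(d\eta_t\,dt)$, then $\mathcal H(\eta_t)$ is absolutely continuous, with derivative $\int\langle w_t,\nabla\log\eta_t\rangle\,d\eta_t$.

**(A5) Gaussian projection.** Let $G$ be the centered Gaussian law with the same moments $\mathbb E[Z_tZ_s^\top]$ as $P$. If $P$ or $G$ has finite entropy relative to $R^S$, then
$$\mathrm{KL}(P\|R^S)=\mathrm{KL}(G\|R^S)+\mathrm{KL}(P_{01}\|G_{01})+\mathrm{KL}(P\|G^{P_{01}}). \tag{12}$$
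Indeed, at finitely many times, $\log(dG/dR^S)$ is a quadratic form plus a constant, so it has the same mean under $P$ and $G$. This gives $\mathrm{KL}(P\|R^S)=\mathrm{KL}(G\|R^S)+\mathrm{KL}(P\|G)$ for finite-dimensional marginals. Refining the times gives the identity on path space, and the entropy bound ensures that $G$ has continuous paths. Conditioning on the endpoints gives (12).

## Appendix B. Proofs

### B.1. Proof of Theorem 5

**Step 1: A moving frame.** Let $F\in H^1([0,1];GL_d)$, and let $(\eta,w)$ be an admissible pair with
$$\int zz^\top d\eta_t=I,\qquad\int w_t(z)z^\top d\eta_t=0. \tag{13}$$
Then $\rho=F_\#\eta$ and $v(Fz)=\dot Fz+Fw(z)$ form an admissible pair.

Every admissible pair arises this way. To see this, solve $\dot F=A\Sigma^{-1}F$ with $F_0=\Sigma_0^{1/2}$, where $\Sigma_t=\Sigma_{\rho_t}$ and $A$ is as in (1). Since $\dot\Sigma=A+A^\top$, uniqueness for linear equations gives $FF^\top=\Sigma$. Hence $\dot F=AF^{-\top}$, which is the second condition in (13).

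Put $S=F^\top F$ and $\sigma=\nabla\log\eta+z$. Integration by parts gives $\int\sigma z^\top d\eta=0$. Substituting $A=\dot FF^\top$ and $\nabla\log\rho=F^{-\top}(\sigma-z)$ into (1) and (2) yields
$$g_\rho(v,v)=\|\dot S\|^2+2\int\|Sw\|^2d\eta,\qquad \mathcal I_{\rm IGW}(\rho)=\frac14\operatorname{tr}S^{-2}+\frac12\int\|S^{-1}\sigma\|^2d\eta. \tag{14}$$
Suppose the action is finite, and set $u=w+D\sigma$. The continuity equation for $\eta$ becomes the Fokker–Planck equation of (10), and $\int uz^\top d\eta=0$. By (A4), $\frac d{dt}\mathrm{KL}(\eta_t\|\gamma)=\int\langle w,\sigma\rangle d\eta$. Completing the square gives
$$\mathcal A(\rho,v)=\mathcal K(S)+\varepsilon\int_0^1\!\!\int\|D^{-1/2}u\|^2d\eta_t\,dt+2\varepsilon\mathrm{KL}(\eta_0\|\gamma)-2\varepsilon\mathrm{KL}(\eta_1\|\gamma). \tag{15}$$

**Step 2: Path laws.** Call $(S,P)$ *balanced* if $\mathrm{KL}(P\|R^S)<\infty$, $\mathbb E[Z_0Z_0^\top]=I$, and $\mathbb E[u_tZ_t^\top]=0$ for almost every $t$. Itô's formula then gives $\mathbb E[Z_tZ_t^\top]=I$ for all $t$. The pair *joins* $\mu$ to $\nu$ if $(S_0,P_0)=(\Sigma_\mu,\bar\mu)$ and $(S_1,P_1)=(\Sigma_\nu,\bar\nu)$. Define
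$$\mathcal E(S,P)=\mathcal K(S)+4\varepsilon\big[\mathrm{KL}(P\|R^S)-\mathrm{KL}(P_0\|\gamma)-\mathrm{KL}(P_1\|\gamma)\big]. \tag{16}$$
We claim that
$$\mathrm{SB}_\varepsilon(\mu,\nu)-2\varepsilon h(\mu)-2\varepsilon h(\nu)=\inf\mathcal E(S,P), \tag{17}$$
where the infimum is over balanced pairs joining $\mu$ to some $O_\#\nu$.

Given an admissible pair of finite action, apply (A2) to $(\eta,u)$. By (A1), the resulting pair $(S,P)$ is balanced. The polar decomposition of $F_1$ shows that it joins $\mu$ to some $O_\#\nu$. Equations (11) and (15) give $\mathcal A=\mathcal E+2\varepsilon h(\mu)+2\varepsilon h(\nu)$.

Conversely, the marginals $\eta_t$ of a balanced pair solve the Fokker–Planck equation with control $\bar u_t(z)=\mathbb E[u_t\mid Z_t=z]$. By (A3), $w=\bar u-D\sigma$ is square integrable, and it satisfies (13). Take $F_t=O_tS_t^{1/2}$, with $O_t$ a smooth path in $SO(d)$ from $I$, chosen so that $\rho_1$ is $\nu$ or its reflection. Then (15) and Jensen's inequality give $\mathcal A\le\mathcal E+2\varepsilon h(\mu)+2\varepsilon h(\nu)$. This proves (17).

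**Step 3: Balance depends only on second moments.** Suppose $\mathrm{KL}(P\|R^S)<\infty$ and $\mathbb E[Z_tZ_t^\top]\equiv I$. Along partitions of $[s,t]$ with vanishing mesh, (10) and the $L^2$-continuity of $Z$ give
$$\sum_k\big(\mathbb E[Z_{t_{k+1}}Z_{t_k}^\top]-I\big)\longrightarrow\int_s^t\big(\mathbb E[u_\tau Z_\tau^\top]-D_\tau\big)d\tau. \tag{18}$$
Thus the pair is balanced exactly when these sums always tend to $-\int_s^tD$. It follows that balance is preserved by Gaussian projection and by mixing laws with the same $S$. It is also preserved by time reversal, which transposes each summand.

**Step 4: Regression of the control.** For a balanced pair, put $C_t=\mathbb E[Z_tZ_0^\top]$. Then $\dot C+DC=\mathbb E[u_tZ_0^\top]$. For $t>0$ the pair $(Z_0,Z_t)$ has a density, so $C_t\in\mathbb B$. Hence $q=(S,C)$ is a correlation curve.

The vector $Y_t=Z_0-C_t^\top Z_t$ satisfies $\mathbb E[Y_tZ_t^\top]=0$, $\mathbb E[Y_tY_t^\top]=\Delta_t$ and $\mathbb E[u_tY_t^\top]=\dot C+DC$. Therefore
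$$u_t=b_tY_t+\tilde u_t,\qquad b=(\dot C+DC)\Delta^{-1},\qquad\mathbb E[\tilde u_tY_t^\top]=0. \tag{19}$$
If $P_0=\gamma$, then (11) gives
$$\mathcal K(S)+4\varepsilon\mathrm{KL}(P\|R^S)=\mathcal J(q)+\varepsilon\int_0^1\mathbb E\|D^{-1/2}\tilde u\|^2dt. \tag{20}$$

Conversely, let $\mathcal J(q)<\infty$. The laws $\gamma_{C_t}$ on $\mathbb R^{2d}$ solve the Fokker–Planck equation of $(Z_0,Z_t)$ under (10) with $u=bY$, since they satisfy its covariance equations. The drift is square integrable. By (A2) and (A1), we obtain a balanced law $G[q]$ with initial law $\gamma$, correlation curve $q$, and $\tilde u=0$. By (20), its Gaussian projection has at least the same relative entropy. Then (12) shows that $G[q]$ is itself centered Gaussian.

**Step 5: Conclusion.** Let $(S,P)$ be balanced, with correlation curve $q$ and Gaussian projection $G$. We have
$$\mathrm{KL}(P_{01}\|\gamma_{C_1})=\mathrm{MI}(P_{01})+\mathrm{KL}(P_0\|\gamma)+\mathrm{KL}(P_1\|\gamma)+\tfrac12\log\det\Delta_1.$$
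Combine this with (12), and with (20) applied to $G$. Writing $\tilde u$ for the residual control of $G$, we get
$$\mathcal E(S,P)=\mathcal J(q)+2\varepsilon\log\det\Delta_1+4\varepsilon\mathrm{MI}(P_{01})+\varepsilon\int_0^1\mathbb E_G\|D^{-1/2}\tilde u\|^2dt+4\varepsilon\mathrm{KL}(P\|G^{P_{01}}). \tag{21}$$
Rotating the second marginal of $\pi$ by $O$ replaces $(\Sigma_\nu,C_\pi)$ with $(O\Sigma_\nu O^\top,OC_\pi)$. So the infimum in (17) is at least $\mathsf T(\mu,\nu)$.

For the reverse inequality, take $\pi\in\Pi(\mu,O_\#\nu)$ with $C_\pi\in\mathbb B$ and $\mathrm{MI}(\pi)<\infty$, and a finite-action curve $q$ with the corresponding data. Set $P=G[q]^{\bar\pi}$. Gaussian bridges have means that are linear in the endpoints and covariances that do not depend on them. Thus $P$ has the second moments of $G[q]$. It is balanced by (12) and Step 3, and the last two terms of (21) vanish. Taking infima proves the identity in (9).

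Finally, $C_{\mu\otimes\nu}=m_\nu m_\mu^\top$, where $m_\mu$ is the mean of $\bar\mu$. On $\mathcal P_\circ$ the covariance $I-m_\mu m_\mu^\top$ is nonsingular, so $\|m_\mu\|<1$. Hence $C_{\mu\otimes\nu}\in\mathbb B$, and $\mathsf T$ is finite on $\mathcal P_\circ^2$ by Lemma 10. ■

### B.2. Proof of Lemma 6

Let $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\mathcal P_\circ$, and let $\mathcal F(\pi_n)-\mathsf T(\mu_n,\nu_n)\to0$. Rotating the second marginal changes neither $\mathcal F$ nor $\|C_\pi\|_{\rm op}$. After doing so and passing to a subsequence, we may assume that $O=I$ is optimal in (7) and that $\pi_n\to\pi$ in $\mathcal W_2$. We show that $C_\pi\in\mathbb B$ by comparing $\pi_n$ with
$$\pi_n^\theta=(1-\theta)\pi_n+\theta\,\mu_n\otimes\nu_n,\qquad 0<\theta<1.$$

**Mixing raises $\Psi$ by at most $O(\theta)$.** Write $\Psi_n=\Psi(\Sigma_{\mu_n},\Sigma_{\nu_n},\cdot)$. Comparison with the product coupling bounds $\Psi_n(C_{\pi_n})$ from above. Let $q_n=(S^n,C^n)$ be a minimizer defining this value. By (27) at $t=1$, $\mathcal K(S^n)$ is bounded and $\Psi_n(C_{\pi_n})$ is bounded below. Lemma 10(b) gives curves $q_n^0$ of bounded action with the same $S^n$ and terminal correlation $C_{\mu_n\otimes\nu_n}$.

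For fixed $S$, consider
$$\mathcal B(P):=\mathcal E(S,P)-4\varepsilon\mathrm{MI}(P_{01})=\mathcal K(S)+4\varepsilon\Big[\mathrm{KL}\big(P\|(R^S)^{P_{01}}\big)-\mathbb E_P\log\frac{dR^S_{01}}{d(\gamma\otimes\gamma)}\Big].$$
This is convex on balanced laws, by joint convexity of relative entropy. By (21), $\mathcal B(P)\ge\Psi(S_0,S_1,C_1)$ and $\mathcal B(G[q])=\mathcal J(q)+2\varepsilon\log\det\Delta_1$. Applying these facts to $(1-\theta)G[q_n]+\theta G[q_n^0]$ gives
$$\Psi_n(C_{\pi_n^\theta})\le\Psi_n(C_{\pi_n})+L\theta, \tag{22}$$
with $L$ independent of $n$ and $\theta$.

**Mixing lowers the mutual information.** The identity
$$(1-\theta)\mathrm{MI}(\pi_n)=\mathrm{MI}(\pi_n^\theta)+(1-\theta)\mathrm{KL}(\pi_n\|\pi_n^\theta)+\theta\,\mathrm{KL}(\mu_n\otimes\nu_n\|\pi_n^\theta),$$
together with (22) and near-optimality, gives $4\varepsilon\limsup_n\mathrm{KL}(\mu_n\otimes\nu_n\|\pi_n^\theta)\le L$. Use lower semicontinuity, first as $n\to\infty$ and then as $\theta\to0$. We find $\mathrm{KL}(\mu\otimes\nu\|\pi)<\infty$, so $\mu\otimes\nu\ll\pi$.

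If $\|C_\pi\|_{\rm op}=1$, there are unit vectors $e_0,e_1$ with $\langle e_0,z_0\rangle=\langle e_1,z_1\rangle$ almost surely under $\bar\pi$. The same then holds under $\bar\mu\otimes\bar\nu$, so both sides are constant. This contradicts $\mu\in\mathcal P_\circ$. Hence $C_\pi\in\mathbb B$. If no $\delta_0$ existed for $\mathcal M$, compactness would give a sequence contradicting this conclusion.

**Attainment and continuity.** Since $\Psi$ is continuous on its domain and $\mathrm{MI}$ is lower semicontinuous, $\mathcal F(\pi)\le\liminf\mathcal F(\pi_n)$. This proves attainment and lower semicontinuity of $\mathsf T$.

For upper semicontinuity we use the shadow construction of Eckstein and Nutz (2022). Take an optimal $\pi$ and pass its coordinates independently through $\mathcal W_2$-optimal kernels from $\mu$ to $\mu_n$ and from $\nu$ to $\nu_n$. The resulting couplings converge to $\pi$ in $\mathcal W_2$. By data processing, their mutual information is at most $\mathrm{MI}(\pi)$. ■

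### B.3. Proof of Lemma 7

Write $\mathcal J=\int\ell(q,\dot q)\,dt$. Over $\mathcal Q=\mathbb S^d_{++}\times\mathbb B$, the Lagrangian $\ell$ is smooth. It is a quadratic polynomial in $\dot q$ with positive definite leading part. Its Legendre transform $\mathsf H(q,p)$ is therefore smooth and quadratic in $p$.

We work on $[\frac14,1]$. By Lemma 10, $q'$ stays in a fixed compact subset of $\mathcal Q$ there, and $\|\dot q'\|_{L^2}\le c$. For small $\phi\in H_0^1([\frac14,1])$, Taylor's formula and $\|\phi\|_\infty\le\|\dot\phi\|_{L^2}$ give
$$-\delta\le\mathcal J(q'+\phi)-\mathcal J(q')\le d\mathcal J(q')\phi+c\|\dot\phi\|_{L^2}^2.$$
Testing with $\|\dot\phi\|_{L^2}=\sqrt\delta$ shows that $\|d\mathcal J(q')\|\le c\sqrt\delta$. (If $\delta=0$, let $\phi\to0$.) Now
$$d\mathcal J(q')\phi=\int_{1/4}^1\Big\langle\ell_{\dot q}-\int_{1/4}^t\ell_q,\ \dot\phi\Big\rangle dt,$$
and $\dot\phi$ ranges over the mean-zero functions in $L^2$. Thus $\ell_{\dot q}(q',\dot q')=p'+e$, where $p'$ is absolutely continuous, $\dot p'=\ell_q(q',\dot q')$, and $\|e\|_{L^2}\le c\sqrt\delta$. Equivalently,
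$$\dot q'=\mathsf H_p(q',p'+e),\qquad\dot p'=-\mathsf H_q(q',p'+e).$$
The function $p'$ is bounded in $L^2$ and its derivative is bounded in $L^1$, so $p'$ is uniformly bounded. Consequently $(q',p')$ solves Hamilton's equations with an error of at most $c(\|e\|+\|e\|^2)$ pointwise. This error has $L^1$ norm at most $c\sqrt\delta$.

The same argument for the exact minimizer $q$ gives an exact solution $(q,p)$ of Hamilton's equations. On $[\frac14,\frac12]$ we have $q=q'$, so $p=p'+e$ almost everywhere. At some time $t_0$ in this interval, therefore, $\|p-p'\|\le c\sqrt\delta$.

The Hamiltonian vector field is Lipschitz on a fixed neighborhood of the range of $(q',p')$. For small $\delta$, Grönwall's inequality keeps $(q,p)$ in that neighborhood and within $c\sqrt\delta$ of $(q',p')$ on $[t_0,1]$. Subtracting the equations for $\dot q$ and $\dot q'$ gives the $H^1$ bound. ■

### B.4. Proof of Theorem 2

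By Theorem 5,
$$\mathrm{SD}_\varepsilon(\mu,\nu)=\mathsf T(\mu,\nu)-\tfrac12\mathsf T(\mu,\mu)-\tfrac12\mathsf T(\nu,\nu).$$
By Lemma 6 and density, this formula is the unique continuous extension.

Enlarge $\mathcal M$ to the compact set $\{\mu*\mathcal N(0,sI):\mu\in\mathcal M,\ 0\le s\le1\}$. Both sides of (5) are continuous, so it suffices to treat finite-entropy $\mu$ and $\nu$. Put $\delta=2\,\mathrm{SD}_\varepsilon(\mu,\nu)$. Constants below depend only on $\mathcal M$, $\varepsilon$ and $d$.

**Step 1: Folding.** Take an optimal coupling $\pi$, and rotate $\nu$ so that $O=I$ is optimal in (7). Let $q=(S,C)$ be a minimizing curve, and set $G=G[q]$ and $P=G^{\bar\pi}$. Then $\mathcal E(S,P)=\mathsf T(\mu,\nu)$.

Define $S'_t=S_{\min(t,1-t)}$. To construct $P'$, draw $Z_{1/2}\sim P_{1/2}$ and two conditionally independent copies of the first half of the path. Run one forward and the other backward. Define $(S'',P'')$ in the same way from the second half. These pairs join $\mu$ to $\mu$ and $\nu$ to $\nu$, respectively.

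Let $k_0=\mathrm{KL}(P_{1/2}\|\gamma)$. Let $k_-$ and $k_+$ be the relative entropies of the two halves of $P$ with respect to those of $R^S$, conditionally on $Z_{1/2}$. The halves of $R^S$ are conditionally independent. Hence
$$\mathrm{KL}(P\|R^S)\ge k_0+k_-+k_+,\qquad\mathrm{KL}(P'\|R^{S'})=k_0+2k_-,\qquad\mathrm{KL}(P''\|R^{S''})=k_0+2k_+.$$
Both folded pairs are balanced, by (18) applied on each half. The display gives $\mathcal E(S',P')+\mathcal E(S'',P'')\le2\mathsf T(\mu,\nu)$. Since $\mathcal E(S'',P'')\ge\mathsf T(\nu,\nu)$,
$$\mathsf T(\mu,\mu)\le\mathcal E(S',P')\le\mathsf T(\mu,\mu)+\delta. \tag{23}$$
In particular $\delta\ge0$. We may assume that $\delta$ is below any fixed threshold, because otherwise (5) holds with a small $\kappa$.

**Step 2: The curves stay close.** Let $q'$ and $G'$ be the correlation curve and Gaussian projection of $(S',P')$. Compare (23) with (21). It follows that $P'_{01}$ is the whitening of a $\delta$-optimal self-coupling of $\mu$, that $q'$ is a $\delta$-minimizer for its data, and that
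$$\varepsilon\int_0^1\mathbb E_{G'}\|D'^{-1/2}\tilde u'\|^2dt+4\varepsilon\mathrm{KL}\big(P'\|G'^{P'_{01}}\big)\le\delta. \tag{24}$$
By Lemma 6, the data of $q'$ lie in a fixed compact set. The laws $P$ and $P'$ agree on $[0,\frac12]$, and so do $q$ and $q'$. Lemma 7 gives $\|q-q'\|_{H^1}\le c\sqrt\delta$. At time $1$, this yields
$$\|\Sigma_\nu-\Sigma_\mu\|\le c\sqrt\delta. \tag{25}$$
On $[\frac12,1]$, both curves are now bounded in $H^1$ and lie in a fixed compact subset of $\mathcal Q$.

**Step 3: The Gaussian channels stay close.** Put $\zeta=Z_{1/2}-C_{1/2}Z_0$, so that $\mathbb E[Z_0\zeta^\top]=0$. For $t\ge\frac12$, let $N_t=\mathbb E_G[Z_t\zeta^\top]$ and $N'_t=\mathbb E_{G'}[Z_t\zeta^\top]$. By (10) and (19),
$$\dot N=-(D+bC^\top)N,\qquad\dot N'=-(D'+b'C'^\top)N'+\mathbb E_{G'}[\tilde u'\zeta^\top].$$
Both start from $I-C_{1/2}C_{1/2}^\top$, whose inverse is bounded. The coefficients are bounded in $L^1$ and differ by at most $c\sqrt\delta$ in $L^1$. By (24), the forcing term has $L^1$ norm at most $c\sqrt\delta$. Grönwall's inequality gives
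$$\|N_1^{-1}\|\le c,\qquad\|N_1-N_1'\|\le c\sqrt\delta.$$
Since $\mathbb E_G[Z_1Z_{1/2}^\top]=N_1+C_1C_{1/2}^\top$, and likewise for $G'$, the covariances of $(Z_0,Z_{1/2},Z_1)$ under the two laws differ by at most $c\sqrt\delta$.

Under $G$, write
$$Z_{1/2}=\alpha Z_0+\beta Z_1+\xi,$$
where $\xi\sim\mathcal N(0,\Gamma)$ is independent of the endpoints and $\Gamma\preceq I$. Define $(\alpha',\beta',\Gamma')$ in the same way under $G'$. The endpoint covariances are uniformly nonsingular, so the two triples differ by at most $c\sqrt\delta$. Moreover $\beta=N_1^\top(I-C_1C_1^\top)^{-1}$, so $\|\beta^{-1}\|\le c$.

**Step 4: Deconvolution.** The vector $V=Z_{1/2}-\alpha Z_0$ has the same law under $P$ and $P'$. Under $P=G^{\bar\pi}$,
$$\mathbb E_Pe^{i\langle k,V\rangle}=\varphi_{\bar\nu}(\beta^\top k)\,e^{-k^\top\Gamma k/2}.$$
By (24) and Pinsker's inequality, $P'$ is within $c\sqrt\delta$ of $G'^{P'_{01}}$ in total variation. Under the latter law, $V=(\alpha'-\alpha)Z_0+\beta'Z_1+\xi'$, and both endpoints have law $\bar\mu$. Therefore
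$$\Big|\mathbb E_{P'}e^{i\langle k,V\rangle}-\varphi_{\bar\mu}(\beta^\top k)\,e^{-k^\top\Gamma k/2}\Big|\le c\sqrt\delta\,(1+\|k\|^2).$$
Divide by the Gaussian factor and invert $\beta$. This gives $|\varphi_{\bar\nu}(k)-\varphi_{\bar\mu}(k)|\le c\sqrt\delta\,e^{c\|k\|^2}$. Since $\varphi_{\bar\mu}$ is $1$-Lipschitz, (25) lets us undo the whitening:
$$|\varphi_\nu(k)-\varphi_\mu(k)|\le c\sqrt\delta\,e^{c\|k\|^2},\qquad k\in\mathbb R^d. \tag{26}$$
Choose $a^2>4c$. Squaring and integrating (26) bounds $\mathrm{MMD}_a^2(\mu,\nu)$ by a constant times $\delta$. Together with (25), this proves (5).

For (i) and (ii), take $\mathcal M=\{\mu\}$. Characteristic functions of measures with bounded second moments are uniformly Lipschitz, so their convergence in $\mathrm{MMD}_a$ is pointwise and implies weak convergence. Convergence of the second moments upgrades this to $\mathcal W_2$ convergence. The converse implications follow from continuity and invariance. ■

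### B.5. Proof of Proposition 8

We have $\mathrm{SB}_\varepsilon\ge\mathrm{SB}_0$ and $\mathrm{SB}_0(\mu,\mu)=0$. It therefore suffices to prove $\limsup\mathrm{SB}_\varepsilon\le\mathrm{SB}_0$ on $\mathcal P_{\mathcal H}^2$. We use heat regularization, as in Baradat and Monsaingeon (2020).

Fix an admissible $(\rho,v)$ and put $\tau_t=\min(t,1-t)$. Let $X\sim\rho_t$ and $\xi\sim\mathcal N(0,2\varepsilon\tau_tI)$ be independent. Define
$$\rho_t^\varepsilon=\mathrm{Law}(X+\xi),\qquad v^\varepsilon_t(y)=\mathbb E[v_t(X)\mid X+\xi=y],\qquad s_t=\nabla\log\rho_t^\varepsilon.$$
The pair $(\rho^\varepsilon,v^\varepsilon-\varepsilon\dot\tau s)$ solves the continuity equation with the same endpoints. The matrix $A$ of $v^\varepsilon$ equals that of $v$. So (1) and Jensen's inequality give
$$g_{\rho^\varepsilon}(v^\varepsilon,v^\varepsilon)\le g_\rho(v,v)+2\varepsilon\|v\|^2_{L^2(\rho)}.$$
The matrices $\Sigma_{\rho_t^\varepsilon}$ and their inverses are uniformly bounded for $\varepsilon\le1$. Hence $g_{\rho^\varepsilon}(s,s)+\mathcal I_{\rm IGW}(\rho^\varepsilon)\le c\|s\|^2_{L^2(\rho^\varepsilon)}$. Since $\sqrt g$ is a seminorm, it remains to show that $\varepsilon^2\int_0^1\|s_t\|^2_{L^2}dt\to0$.

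Fix $\theta<\frac12$. By (A3) and (A4),
$$\mathcal H(\rho^\varepsilon_\theta)-\mathcal H(\mu)=\int_0^\theta\langle v^\varepsilon-\varepsilon s,s\rangle_{L^2}\,dt.$$
Entropy is bounded below in terms of the second moment. Young's inequality then gives
$$\varepsilon^2\int_0^\theta\|s\|_{L^2}^2dt\le c\varepsilon+\int_0^\theta\|v\|^2_{L^2}dt.$$
The same bound holds on $[1-\theta,1]$ by time reversal. In between, Gaussian smoothing gives $\|s\|_{L^2}^2\le d/(2\varepsilon\theta)$. Let $\varepsilon\to0$ and then $\theta\to0$. ■

### B.6. Proof of Proposition 9

Let $B$ be the closed ball of radius $r$. Let $\mathcal M$ be the compact set of measures on $B$ with covariance at least $\frac\lambda2I$. Fix an integer $j>d/2$, and let $\|\cdot\|_*$ be the dual norm of the Sobolev space $H^j(B)$.

This space has a bounded reproducing kernel. A variance computation and McDiarmid's inequality therefore give
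$$\|\hat\mu_n-\mu\|_*+\|\hat\nu_n-\nu\|_*\le c\sqrt{\log(2/p)/n}$$
with probability at least $1-p$. The norm controls first and second moments, so the empirical measures then lie in $\mathcal M$ for the stated $n$. It remains to prove that, on $\mathcal M$,
$$\mathsf T(\mu',\nu')\le\mathsf T(\mu,\nu)+c\omega,\qquad\omega=\|\mu-\mu'\|_*+\|\nu-\nu'\|_*.$$
Since $\mathsf T$ is bounded on $\mathcal M^2$, we may assume that $\omega$ is small.

**Bilinear costs.** Put $K_\pi=\int yx^\top d\pi$ and $\mathrm{OT}_A(\mu,\nu)=\min_\pi\{\langle A,K_\pi\rangle+4\varepsilon\mathrm{MI}(\pi)\}$. Entropic duality gives
$$\mathrm{OT}_A(\mu,\nu)=\sup_{f\in C(B)}\int f\,d\nu+\int f^A\,d\mu,\qquad f^A(x)=-4\varepsilon\log\int e^{(f(y)-y^\top Ax)/(4\varepsilon)}d\nu(y).$$
For $\|A\|\le L$, the derivatives of $f^A$ of orders $1,\dots,j$ are multiples of cumulants of a bounded vector. They are thus bounded independently of $f$, as in Genevay et al. (2019). Changing one marginal at a time gives $|\mathrm{OT}_A(\mu',\nu')-\mathrm{OT}_A(\mu,\nu)|\le c_L\omega$.

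**The cost $\Psi$.** Regard $\Psi$ as a function of $(\Sigma_\mu,\Sigma_\nu,K_\pi)$. By Lemmas 6 and 10, there are $s,L_0,M>0$ with two properties. First, $\Psi$ is $L_0$-Lipschitz on the $2s$-neighborhood of the set of optimal triples over $\mathcal M^2$. Second, every optimal coupling has $4\varepsilon\mathrm{MI}(\pi)\le M$.

Take $L=\max\{L_0,(M+1)/s\}$, and let $\pi$ be optimal for $(\mu,\nu)$. Sion's minimax theorem gives
$$\min_{\pi'\in\Pi(\mu',\nu')}\big\{4\varepsilon\mathrm{MI}(\pi')+L\|K_{\pi'}-K_\pi\|\big\}=\max_{\|A\|\le L}\big\{\mathrm{OT}_A(\mu',\nu')-\langle A,K_\pi\rangle\big\}\le4\varepsilon\mathrm{MI}(\pi)+c_L\omega.$$
For small $\omega$, a minimizer $\pi'$ has $\|K_{\pi'}-K_\pi\|\le s$, and its triple lies in the neighborhood above. The Lipschitz bound then yields $\mathcal F(\pi')\le\mathcal F(\pi)+c\omega$. ■

## Appendix C. An Auxiliary Lemma

The following lemma uses only Steps 3 and 4 of Appendix B.1.

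**Lemma 10 (The finite-dimensional problem)**

*(a) If $S_0$ lies in a compact set and $\mathcal K(S)$ is bounded, then $S$ stays in a compact subset of $\mathbb S^d_{++}$. Moreover, for every finite-action curve and $t>0$, with $\Lambda=\|S_0\|_{\rm op}+\mathcal K(S)^{1/2}$,*
$$\mathcal J(q)+2\varepsilon\log\det\Delta_t\ \ge\ \mathcal K(S)-2\varepsilon d\Big[2+\log\Big(1+\frac{\Lambda^2}{\varepsilon t}\Big)\Big]. \tag{27}$$
*Consequently, curves of bounded action with $S_0$ in a compact set are bounded in $H^1$. On each interval $[\tau,1]$ with $\tau>0$, they stay in a compact subset of $\mathcal Q=\mathbb S^d_{++}\times\mathbb B$.*

*(b) Any $S\in H^1([0,1];\mathbb S^d_{++})$ can be completed to a correlation curve with any prescribed $C_1\in\mathbb B$. The action is bounded uniformly when $S_0$ and $C_1$ lie in compact sets and $\mathcal K(S)$ is bounded.*

*(c) The functions $\Phi$ and $\Psi$ are finite and locally Lipschitz, and the infima defining them are attained.*

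**Proof** (a) We have $\|S_t\|_{\rm op}\le\Lambda$ and
$$\varepsilon\Big|\frac d{dt}\log\det S\Big|\le\|\dot S\|^2+\frac{\varepsilon^2}4\operatorname{tr}S^{-2}.$$
These bounds prove the first claim.

Let $U_t=U(t,0)$. Since $D\succeq\frac{\varepsilon}{2\Lambda^2}I$, we have $\|U_t\|^2_{\rm op}\le e^{-\varepsilon t/\Lambda^2}$. By (20), data processing, and the formula for Gaussian relative entropy,
$$\mathcal J(q)-\mathcal K(S)\ge4\varepsilon\mathrm{KL}(\gamma_{C_t}\|\gamma_{U_t})\ge2\varepsilon\big[-2d+\log\det(I-U_t^\top U_t)-\log\det\Delta_t\big].$$
The inequality $1-e^{-x}\ge(1+1/x)^{-1}$ gives (27). Finally, $\Delta\preceq I$. Hence the action controls $\|\dot C\|_{L^2}$, and a lower bound on $\det\Delta_t$ keeps $C_t$ in a compact subset of $\mathbb B$.

(b) Take $C_t=U_t$ on $[0,\frac12]$, where the last integrand in (6) then vanishes. On $[\frac12,1]$, interpolate linearly from $U_{1/2}$ to the target.

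(c) Applying (b) with $S$ linear in time shows that $\Phi$ is locally bounded. By (a), a minimizing sequence has a subsequence converging weakly in $H^1$ and uniformly to a correlation curve. The Lagrangian is nonnegative and convex in the velocity. Lower semicontinuity on each $[\tau,1]$, followed by $\tau\to0$, shows that the limit is a minimizer.

For data in a compact set, minimizers satisfy the bounds of (a) uniformly. Adding $(2t-1)_+\,y$ to a minimizer moves $(S_1,C_1)$ by $y$ and, for small $y$, changes the action by $O(\|y\|)$. Thus $\Phi$ is locally Lipschitz in $(S_1,C)$, locally uniformly in $S_0$.

By Step 4 of Appendix B.1, $\Phi$ is the minimum of $\mathcal K(S)+4\varepsilon\mathrm{KL}(G\|R^S)$ over balanced pairs with $G$ centered Gaussian and the given data. Time reversal gives $\Phi(S_0,S_1,C)=\Phi(S_1,S_0,C^\top)$, so $\Phi$ is also locally Lipschitz in $S_0$. The claims for $\Psi$ follow from compactness of $O(d)$. ■

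## Appendix D. Comparison with Static Entropic IGW

### D.1. The static cost can vanish identically after debiasing

The static entropic IGW cost is
$$\inf_{\pi\in\Pi(\mu,\nu)}\big\{\|\Sigma_\mu\|^2+\|\Sigma_\nu\|^2-2\|K_\pi\|^2+2\varepsilon\,\mathrm{MI}(\pi)\big\},\qquad K_\pi=\int yx^\top d\pi.$$
Let $\mu,\nu$ be centered and supported in the ball of radius $r=(\varepsilon/2)^{1/4}$. Then $K_\pi=\int yx^\top d(\pi-\mu\otimes\nu)$, and Pinsker's inequality gives
$$2\|K_\pi\|^2\le4r^4\,\mathrm{MI}(\pi)=2\varepsilon\,\mathrm{MI}(\pi).$$
The product coupling is therefore optimal, and the cost equals $\|\Sigma_\mu\|^2+\|\Sigma_\nu\|^2$. Its debiased version is zero for every such pair. This is the IGW form of the failure observed by Houry et al. (2026).

### D.2. The dynamical divergence between Gaussians

Let $\mu,\nu$ be centered Gaussians with increasingly ordered covariance eigenvalues $a_i$ and $b_i$. Shrivastava et al. (2026, Theorem 4 and Eq. (82)) show that $\mathrm{SB}_\varepsilon(\mu,\nu)=\sum_ic_\varepsilon(a_i,b_i)$, where $c_\varepsilon$ is symmetric and
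$$\partial_s\partial_tc_\varepsilon(s,t)=-\frac{4st}{\sqrt{4s^2t^2+\varepsilon^2}}.$$
Integrating gives
$$\mathrm{SD}_\varepsilon(\mu,\nu)=\sum_{i=1}^d\int_{a_i}^{b_i}\!\!\int_{a_i}^{b_i}\frac{2st}{\sqrt{4s^2t^2+\varepsilon^2}}\,ds\,dt.$$
For every $\varepsilon>0$, this is locally comparable to $\sum_i(a_i-b_i)^2$, which proves Remark 3.
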